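\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Trade-off Between Upper- and Lower-Level Queries\\ in Zeroth-Order Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zeroth-order method for bilevel optimization queries two black boxes, which may differ greatly in price. With $n$ upper-level and $m\ge n$ lower-level variables, we ask which pairs $(N_F,N_G)$ of upper- and lower-level evaluation budgets suffice to find an $\epsilon$-stationary point. For exact evaluations, $n\gtrsim\epsilon^{-1}\log n$ and $m\le n/\sqrt\epsilon$, we determine the answer up to logarithmic factors:
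\[
N_G\gtrsim \frac m\epsilon\qquad\text{and}\qquad N_F\gtrsim \frac n\epsilon+\frac{\sqrt{nm}}{\epsilon}\min\Big\{1,\frac{nm}{\sqrt\epsilon\,N_G}\Big\}.
\]
Thus the two budgets cannot be minimized together, and neither forward- nor reverse-mode differentiation is Pareto optimal in general. At the lower-level cost of reverse mode, the optimal upper-level cost is $\Theta(\min\{\sqrt{nm}/\epsilon,\,n/\epsilon^{3/2}\})$, and this holds for all $m\le n^2/\log n$. For noisy evaluations we attain $N_F=\cO(n/\epsilon^{3/2})$ with $N_G=\tilde\cO(m/\epsilon^{3/2})$. This upper-level cost is independent of $m$, and it is optimal even if the lower-level objective is known.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the bilevel programming (BLP) problem
\begin{align}\label{blp}
&\min_{x\in\R^n}\ \big\{\psi(x):=f(x,y^*(x))=\EE_\xi[F(x,y^*(x),\xi)]\big\}\nonumber\\
&\text{subject to}\quad y^*(x)=\argmin_{y\in\R^m}\big\{g(x,y)=\EE_\zeta[G(x,y,\zeta)]\big\},
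\end{align}
where $g(x,\cdot)$ is strongly convex and only values of $F$ and $G$ can be observed. The goal is an $\epsilon$-stationary point, meaning a random $\bar x$ with $\EE\|\nabla\psi(\bar x)\|^2\le\epsilon$. We assume $m\ge n$, as is typical when $x$ collects hyperparameters or design variables and $y$ collects model weights or a state. We write $N_F$ and $N_G$ for the numbers of evaluations of $F$ and $G$.

With $p=(x,y)$, the hypergradient is $\nabla\psi(x)=\Phi(x,y^*(x))$, where \cite{GW18}
\begin{equation}\label{hyper}
\Phi(p)=P(p)^\top\nabla f(p),\qquad P(p)^\top=\big[\,I_n,\ -\nabla^2_{xy}g(p)\,\nabla^2_{yy}g(p)^{-1}\big].
\end{equation}
There are two classical ways to form this product \cite{Fr17}. \emph{Reverse mode} reads all of $\nabla f$ and solves one linear system. Combined with gradient descent and exact function values, it needs $\tilde\cO(m/\epsilon)$ evaluations of each level. \emph{Forward mode} builds the $n$ columns of $P$ and differentiates $f$ only along them. It needs $N_F=\cO(n/\epsilon)$, but $N_G=\tilde\cO(nm/\epsilon)$.

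Aghasi, Kwon and Ghadimi \cite{AKG25} bound the sum $N_F+N_G$. Their last experiment suggests that the sum hides something. With a coarse Hessian inverse, their Hessian-based method uses far fewer values of $F$ than their penalty method, and they point out that this matters when $F$ is the more expensive oracle. This leads to our question: \emph{which pairs $(N_F,N_G)$ are sufficient, and at what rate can evaluations of one level be exchanged for evaluations of the other?}

\paragraph{Earlier BLP Methods and Our Contributions}
The first fully zeroth-order guarantee for \eqref{blp} was a total of $\tilde\cO((n+m)^4/\epsilon^3)$ noisy evaluations \cite{AG25}. It was reduced to $\cO((n+m)/\epsilon^2)$ in \cite{AKG25}, and a single-loop method with the same bound appears in \cite{RV26}. In all of these guarantees $N_F$ grows at least linearly with $m$. Methods that treat $\psi$ itself as the black box \cite{ER21,EST26} avoid this, but they solve a lower-level problem for every upper-level value, as forward mode does.

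On the side of lower bounds, the chain construction of \cite{CDHS20} has recently been used to prove an $\Omega(n/\epsilon)$ bound for single-level problems with exact values, along with stochastic bounds \cite{XY26}; see also \cite{ZW26}. Lower bounds for stochastic BLP with gradient oracles are given in \cite{GWY26,ZW26b}. A two-budget lower bound for gradient and Hessian queries to a single function is given in \cite{WZ26}. We know of no earlier result that trades the two zeroth-order budgets of \eqref{blp} against each other.

Our first result concerns noisy evaluations. We obtain $N_F=\cO(n/\epsilon^{3/2})$ and $N_G=\tilde\cO(m/\epsilon^{3/2})$ simultaneously, and we show that further evaluations of $G$ cannot reduce $N_F$. The exponent $3/2$ is the familiar effect of recursive variance reduction \cite{Fang18}, which \cite{YJL21} applied to BLP with derivative oracles. The new point is that $m$ disappears from $N_F$. Our estimate of $\nabla f$ is very inaccurate, but its error is spread over all directions, and only $n$ of them reach the hypergradient.

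Our main result concerns exact evaluations, where there is a true trade-off. For $a\in[\sqrt\epsilon,1]$ put
\begin{equation}\label{Ma}
M_a=\min\{m,\ a^2n/\epsilon\}.
\end{equation}
We give an algorithm with
\[
N_F=\tilde\cO\Big(\frac{n+a\sqrt{nM_a}}{\epsilon}\Big),\qquad N_G=\tilde\cO\Big(\frac m\epsilon+\frac{nm}{a\sqrt\epsilon}\Big),
\]
where the last term is absent for $a=1$. We prove that in high dimension every randomized algorithm has
\[
N_F=\Omega\Big(\frac{a\sqrt{nM_a}}{\epsilon}\Big)\qquad\text{or}\qquad N_G=\Omega\Big(\frac{nM_a}{a\sqrt\epsilon}\Big).
\]
For $m\le n/\sqrt\epsilon$ these bounds meet, and the frontier has three parts. Between $N_G\approx m/\epsilon$ and $N_G\approx nm/\sqrt\epsilon$, the best $N_F$ stays at $\sqrt{nm}/\epsilon$, the geometric mean of the two classical costs. It then follows the hyperbola $N_FN_G\approx(nm/\epsilon)^{3/2}$. Finally it levels off at $n/\epsilon$.

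The rest of this section fixes the assumptions and basic tools. Sections~\ref{sec:noisy} and~\ref{sec:exact} present the algorithms for noisy and exact evaluations. Section~\ref{sec:lower} proves the lower bounds and derives the frontier. The supporting lemmas are proved in the Supplement.

\subsection{Main Assumptions}
We use the sample-wise conditions of \cite{AKG25}, with constants that are uniform over samples as in \cite{RV26}. We do not need their fourth-moment condition or a uniform bound on $y^*$.

\begin{assumption}\label{as}
There is $L\ge1$ such that the following hold for all $\xi$ and $\zeta$.
\begin{itemize}
\item[a)] $F(\cdot,\xi)$ and its gradient are $L$-Lipschitz.
\item[b)] The gradient and Hessian of $G(\cdot,\zeta)$ are $L$-Lipschitz, and $G(x,\cdot,\zeta)$ is $(1/L)$-strongly convex.
\item[c)] $\nabla F$, $\nabla G$ and $\nabla^2G$ are unbiased, and $\EE\|\nabla_yG-\nabla_yg\|^2\le L^2$.
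\item[d)] $\psi(0)-\inf\psi\le L$ and $\|y^*(0)\|\le L$.
\end{itemize}
\end{assumption}

An algorithm may draw independent samples and evaluate each of them at adaptively chosen points. Every scalar value costs one query. (Our noisy algorithm evaluates a sample at up to $\cO(m)$ points, whereas those of \cite{AKG25} use at most four.) Evaluations are \emph{exact} if $F=f$ and $G=g$. A pair $(N_F,N_G)$ is \emph{sufficient} if some randomized algorithm stays within these budgets and returns an $\epsilon$-stationary point for every instance satisfying Assumption~\ref{as}.

\subsection{Notation and Definitions}
Throughout, $\epsilon\in(0,1/4]$, $\delta=\sqrt\epsilon$, $K=\lceil1/\epsilon\rceil$ and $d=n+m$. Matrix norms are spectral unless marked otherwise, and $0/0=0$. The constants $c,C>0$ may change from line to line. In the upper bounds they depend only on $L$, and in the lower bounds they are absolute. The notation $\tilde\cO$ hides logarithms of $m/\epsilon$.

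\subsection{Review of Zeroth-order Approximations}
Both algorithms use the same outer loop. Given estimates $D_k$ of $\Phi(p_k)$ and $W_k$ of $\nabla_yg(p_k)$, it sets
\begin{equation}\label{step}
x_{k+1}=x_k-\alpha\delta\frac{D_k}{\|D_k\|},\qquad y_{k+1}=y_k-\delta\frac{W_k}{\|W_k\|}\quad\text{or}\quad y_{k+1}=y^*(x_{k+1}),
\end{equation}
starting from $x_0=0$ and $y_0\in\{0,y^*(0)\}$. Among the indices $k<K$, take the $\lceil K/2\rceil$ with the smallest values of $\|D_k\|+\|W_k\|$. The output $\bar x$ is $x_k$ for a uniformly random one of them.

\begin{lemma}\label{lem:outer}
There is $\alpha\in(0,1/2]$, depending only on $L$, with the following property. If the errors $e_k=\|D_k-\Phi(p_k)\|+\|W_k-\nabla_yg(p_k)\|$ satisfy $\EE e_k^2=\cO(\epsilon)$ for all $k<K$, then $\EE\|\nabla\psi(\bar x)\|^2=\cO(\epsilon)$.
\end{lemma}
\begin{proof}See Section~\ref{pf:outer}.\end{proof}

Running the loop with $\epsilon/C$ in place of $\epsilon$ then gives an $\epsilon$-stationary point.

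Two values of $F$ give a derivative along a unit vector with error at most $L\eta$, where $\eta$ is the difference step. For unit vectors $u,v$, the quotient
\[
\eta^{-2}\big[G(p+\eta u+\eta v,\zeta)-G(p+\eta u,\zeta)-G(p+\eta v,\zeta)+G(p,\zeta)\big]
\]
is within $L\eta$ of $u^\top\nabla^2G(p,\zeta)v$. Hence a gradient or Hessian-vector product of $G$ costs $\cO(d)$ queries. With exact values, gradient descent computes $y^*(x)$, or solves a system in $\nabla^2_{yy}g$, to accuracy $(\epsilon/d)^{C}$ with $\cO(m\log(m/\epsilon))$ queries.

We describe the algorithms as if these operations were exact. This is harmless. Each estimate is built from polynomially many sums, products with matrices of polynomially bounded norm, and contractive linear recursions. If $\eta$ and the solver tolerances are a sufficiently high fixed power of $\epsilon/d$, the computed estimate is therefore within $\delta$ of the ideal estimate at the same iterates and random draws. Our bounds on the ideal estimates use only the step lengths and the fact that $p_k$ is determined before the draws of iteration $k$. Lemma~\ref{lem:outer} absorbs the additional error $\delta$.

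A \emph{sketch} of size $r$ is a matrix $S_r=\frac1r\sum_{i=1}^rv_iv_i^\top$, where the $v_i$ are independent and uniform on $\{\pm1\}^d$. The vector $S_r\nabla F(p,\xi)$ costs $r+1$ queries.

\begin{proposition}\label{prop:sketch}
We have $\EE S_r=I$. Moreover, the following hold for fixed $u\in\R^d$.
\begin{itemize}
\item[(a)] $\EE\|Q^\top S_nu\|^2\le3\|Q\|^2\|u\|^2$ for every fixed $Q\in\R^{d\times n}$.
\item[(b)] $\EE\exp(\lambda w^\top(S_r-I)u)\le\exp(C\lambda^2\|u\|^2/r)$ whenever $\|w\|=1$ and $|\lambda|\,\|u\|\le cr$.
\end{itemize}
\end{proposition}
\begin{proof}See Section~\ref{pf:sketch}.\end{proof}

\section{An Algorithm for Noisy Evaluations}\label{sec:noisy}
A sketch of size $n$ inflates the squared norm of a vector by about $d/n$. Proposition~\ref{prop:sketch}(a) says that this inflation vanishes after multiplication by a bounded matrix with $n$ rows. We take that matrix to be a Neumann approximation of $P^\top$, in the manner of \cite{GW18}.

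Let $J=\lceil L^2\log(1/\delta)\rceil$. A \emph{seed} $\Xi=(S_n,\xi,\zeta_0,\dots,\zeta_J)$ has independent entries. Define
\begin{gather*}
H_0(p)=0,\qquad H_i(p)=\big(I-L^{-1}\nabla^2_{yy}G(p,\zeta_i)\big)H_{i-1}(p)+L^{-1}I,\\
\hat P(p)^\top=\big[I_n,\,-\nabla^2_{xy}G(p,\zeta_0)H_J(p)\big],\qquad
\Psi(p;\Xi)=\big(\hat P(p)^\top S_n\nabla F(p,\xi),\ \nabla_yG(p,\zeta_0)\big).
\end{gather*}
The recursion is applied to a single vector. So $\Psi(p;\Xi)$ costs $n+1$ values of $F$ and $\cO(Jd)$ values of $G$.

\begin{lemma}\label{lem:psi}
For all $p$ and $p'$, the mean of $\Psi(p;\Xi)$ is within $C\delta$ of $(\Phi(p),\nabla_yg(p))$, and
\[
\EE\|\Psi(p;\Xi)-\EE\Psi(p;\Xi)\|^2\le C,\qquad \EE\|\Psi(p;\Xi)-\Psi(p';\Xi)\|^2\le C\|p-p'\|^2 .
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:psi}.\end{proof}

Algorithm~\ref{alg1} inserts this estimator into the recursion of \cite{Fang18}.

\begin{algorithm}[H]
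\caption{The Sketched Adjoint Method}\label{alg1}
\begin{algorithmic}
\STATE Set $q=\lceil1/\delta\rceil$ and $p_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE If $q$ divides $k$, let $(D_k,W_k)$ be the average of $\Psi(p_k;\Xi)$ over $q^2$ fresh seeds.
\STATE Otherwise, obtain $(D_k,W_k)$ by adding to $(D_{k-1},W_{k-1})$ the average of $\Psi(p_k;\Xi)-\Psi(p_{k-1};\Xi)$ over $q$ fresh seeds.
\STATE Update by \eqref{step}, using the first rule for $y_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:noisy}
Under Assumption~\ref{as}, Algorithm~\ref{alg1} gives $\EE\|\nabla\psi(\bar x)\|^2=\cO(\epsilon)$ with
\[
N_F=\cO\big(n\epsilon^{-3/2}\big),\qquad N_G=\cO\big(m\epsilon^{-3/2}\log(1/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
Write $\bar\Psi(p)=\EE_\Xi\Psi(p;\Xi)$. Between two resets, $(D_k,W_k)-\bar\Psi(p_k)$ is a martingale. Steps have length at most $2\delta$, so by Lemma~\ref{lem:psi} its second moment is at most $C/q^2+q\cdot C\delta^2/q=\cO(\epsilon)$. The bias of $\bar\Psi$ is $\cO(\delta)$, and Lemma~\ref{lem:outer} applies. The algorithm evaluates $\Psi$ at most $\lceil K/q\rceil q^2+2Kq=\cO(\epsilon^{-3/2})$ times.
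\end{proof}

\section{An Algorithm for Exact Evaluations}\label{sec:exact}
With exact values the only noise comes from the sketch, and evaluations of $g$ can be spent to suppress it. Put
\[
P_*(x)=P(x,y^*(x)),\qquad u_*(x)=\nabla f(x,y^*(x)),
\]
so that $\nabla\psi=P_*^\top u_*$. We keep an outdated copy $\bar P_k$ of $P_*$ and a sketched estimate $u_k$ of $u_*$, and we use
\begin{equation}\label{Dk}
D_k=\bar P_k^\top u_*(x_k)+\big(P_*(x_k)-\bar P_k\big)^\top u_k .
\end{equation}
The first term consists of $n$ directional derivatives of $f$. The second needs one linear solve and no values of $f$. The error is a product of two errors:
\begin{equation}\label{prod}
D_k-\nabla\psi(x_k)=\big(P_*(x_k)-\bar P_k\big)^\top\big(u_k-u_*(x_k)\big).
\end{equation}
This is the mechanism of doubly robust estimation \cite{RRZ94}. The reuse of an expensive derivative matrix is in the spirit of lazy Hessians \cite{DCJ23}.

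\begin{algorithm}[H]
\caption{The Sketched Adjoint Method with a Lazy Jacobian}\label{alg2}
\begin{algorithmic}
\STATE Input: $a\in[\delta,1]$. Set $\bar n=n\log(e/a)$, $\mu=\min\{d,\bar na^2/\epsilon\}$, $q=\lceil a^{-1}\sqrt{\mu/\bar n}\,\rceil$, $r=\lceil\bar n(1+qa^2)\rceil$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $y_k=y^*(x_k)$ and $W_k=0$.
\STATE If $a=1$, set $\bar P_k=0$. If $a<1$, set $\bar P_k=P_*(x_k)$ when $\lceil a/\delta\rceil$ divides $k$, and $\bar P_k=\bar P_{k-1}$ otherwise.
\STATE If $q$ divides $k$, set $u_k=u_*(x_k)$ when $\mu=d$, and $u_k=S_{\lceil\mu\rceil}u_*(x_k)$ when $\mu<d$.
\STATE If $q$ does not divide $k$, set $u_k=u_{k-1}+S_r\big(u_*(x_k)-u_*(x_{k-1})\big)$. All sketches are fresh.
\STATE Form $D_k$ by \eqref{Dk} and update $x_k$ by \eqref{step}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two factors in \eqref{prod} are dependent, because $x_k$ was computed from the same sketches as $u_k$. We therefore need a bound that is uniform in $x$. It costs little, since $x$ has the same dimension as the vector being estimated.

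\begin{lemma}\label{lem:chain}
Let $e$ be a random vector in $\R^d$, and let $\lambda=c\bar na/\delta$. Suppose that $\EE\exp(\lambda\ip we)\le\exp(C\bar n)$ for every unit vector $w$. Let $\mathcal B$ be the ball of radius $2$ around a fixed point $x^\circ$. Then $\EE\|P_*(x^\circ)^\top e\|^2=\cO(\epsilon/a^2)$ and
\[
\EE\sup\big\{\|(P_*(x)-P_*(x'))^\top e\|^2:\ x,x'\in\mathcal B,\ \|x-x'\|\le a\big\}=\cO(\epsilon).
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:chain}.\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{as} holds and evaluations are exact. For every $a\in[\sqrt\epsilon,1]$, Algorithm~\ref{alg2} gives $\EE\|\nabla\psi(\bar x)\|^2=\cO(\epsilon)$ with
\[
N_F=\cO\Big(\frac{n+a\sqrt{nM_a}}{\epsilon}\log\frac ea\Big),\qquad
N_G=\cO\Big(\Big[\frac m\epsilon+\mathbf 1_{\{a<1\}}\frac{nm}{a\sqrt\epsilon}\Big]\log\frac m\epsilon\Big).
\]
\end{theorem}
\begin{proof}
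Fix $k$, and let $k_0\le k$ be the last multiple of $q$. Condition on all draws before iteration $k_0$, which fixes $x^\circ=x_{k_0}$. Then
\[
e:=u_k-u_*(x_k)=\big(u_{k_0}-u_*(x^\circ)\big)+\sum_{i=k_0+1}^k(S_r^{(i)}-I)\big(u_*(x_i)-u_*(x_{i-1})\big).
\]
Each difference in the sum has norm at most $C\delta$ and is determined before its sketch is drawn. Take $\lambda=c\bar na/\delta$ with $c$ small. Since $r\ge\bar n$, Proposition~\ref{prop:sketch}(b) applies to each term of the sum conditionally on the past. The exponents add up to at most $Cq\lambda^2\delta^2/r\le C\bar n$. The first term of $e$ vanishes if $\mu=d$. Otherwise $\mu=\bar na^2/\delta^2\ge\bar na/\delta$, so the proposition applies again, with exponent at most $C\lambda^2/\mu\le C\bar n$. Hence $e$ satisfies the hypothesis of Lemma~\ref{lem:chain}.

Since $q\le\lceil1/\delta\rceil$, we have $\|x_k-x^\circ\|\le1$. If $a<1$, then $\bar P_k=P_*(x')$ for some $x'$ with $\|x'-x_k\|\le a$, and both points lie in $\mathcal B$. If $a=1$, we write $P_*(x_k)=P_*(x^\circ)+(P_*(x_k)-P_*(x^\circ))$. In both cases \eqref{prod} and Lemma~\ref{lem:chain} give $\EE\|D_k-\nabla\psi(x_k)\|^2=\cO(\epsilon)$. Lemma~\ref{lem:outer} now gives the stated accuracy.

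Because $q\le K$, the average number of values of $f$ per iteration is
\[
\cO(n+r+\mu/q)=\cO\big(\bar n+a\sqrt{\mu\bar n}\big),
\]
and $\mu\bar n\le2nM_a\log^2(e/a)$. Each iteration uses $\cO(m\log(m/\epsilon))$ values of $g$ to compute $y_k$ and $P_*(x_k)^\top u_k$. For $a<1$ there are also $\cO(1/(a\delta))$ updates of $\bar P_k$, each consisting of $n$ linear solves.
\end{proof}

\section{Lower Bounds and the Optimal Trade-off}\label{sec:lower}
In this section $L$ is a sufficiently large absolute constant. We assume that
\begin{equation}\label{dim}
n\ge C\epsilon^{-1}\log N,\qquad N:=n+m+N_F+N_G,
\end{equation}
with $C$ sufficiently large. The letter $k$ now denotes a dimension.

Our instances contain a chain of locks that must be opened in order. Hiding a chain along random directions goes back to \cite{CDHS20}. Attaching an estimation task to each link, and simulating the oracle one link at a time, is also the plan of \cite{XY26}. The new ingredient is that the key to a lock is a product $B^\top\beta$, where the matrix $B$ is hidden in $g$ and the vector $\beta$ is hidden in $f$. The two factors are renewed on different length scales.

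\subsection{The Chain of Locks}
Put $R=32$ and fix the following smooth functions.
\begin{itemize}
\item $h$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We set $\bar h(t)=\int_0^th$ and $U(z)=\bar h(\|z\|-R/2)$.
\item $\omega:\R\to[0,1]$ equals $1$ on $[-1/3,1/3]$ and has support in $(-1/2,1/2)$.
\item $\chi:[0,\infty)\to[0,1]$ equals $1$ on $[0,R]$ and $0$ on $[2R,\infty)$. We set $\rho(z)=\chi(\|z\|)z$.
\item $A:\R\to[0,\infty)$ satisfies $|A'|\le1$, and $A'(t)=\operatorname{sign}t$ for $|t|\ge1/4$.
\end{itemize}
In every dimension $\|\rho\|\le2R$, and the first three derivatives of $\rho$ and $U$ are bounded by absolute constants.

The chain has links $1,\dots,T$, each declared \emph{hard} or \emph{easy}. Its variables are a clock $t\in\R$, a vector $z\in\R^k$, and blocks $s_1,\dots,s_T\in\R^{k'}$. Link $j$ has a unit \emph{password} $v_j\in\R^{k'}$, and a hard link also has a scalar input $r_j$. Define
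\[
\varphi_j=\ip{v_j}{\rho(s_j)},\qquad \sigma_j=h(\varphi_j-1),\qquad
o_j=\begin{cases}\omega(t-j)\,h(r_j-1)&\text{if $j$ is hard},\\1&\text{if $j$ is easy},\end{cases}
\]
with $\sigma_0=1$ and $\sigma_{T+1}=0$. Thus $\sigma_j$ records that password $j$ has been found, and $o_j$ that lock $j$ is open. Let
\begin{align}\label{Gamma}
\Gamma(t,z,s;r)={}&K_1\Big[A(t-1)+\sum_{j}h(\varphi_j-2)\big(A(t-j-1)-A(t-j)\big)\Big]\nonumber\\
&-\sum_j(\sigma_{j-1}o_j+\sigma_{j+1})(\varphi_j+2R)-K_2\sum_j\bar h(\varphi_j-1)+K_3\Big[U(z)+\sum_jU(s_j)\Big].
\end{align}
The first line moves the clock to the first unfinished link. There a \emph{hint} $\Theta$ will pull $z$ in the direction that opens the lock, and an open lock exposes its password.

\begin{lemma}\label{lem:land}
For every $C_0$ there are $K_1,K_2,K_3$ and $C$, depending only on $C_0$, such that the following hold.
\begin{itemize}
\item[(a)] $\|\nabla\Gamma\|\le C\sqrt T$, $\|\nabla^2\Gamma\|\le C$, $\Gamma\ge-CT$ and $\Gamma(0;r)\le C$. Near any point, $\Gamma$ depends on at most one $r_j$.
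\item[(b)] Let $\Theta(t,z)$ and $r_j(z)$ be smooth functions whose radial derivatives in $z$ are bounded by $C_0$ in absolute value. Suppose that $|\partial_t\Theta|\le C_0$ for $\|z\|\le R$. Suppose also that each hard link has a vector $u_j$ with $\|u_j\|\ge1/2$ such that, for $\|z\|\le R$ and $|t-j|\le1/4$,
\[
r_j(z)=\ip{u_j}z,\qquad\|\nabla_z\Theta(t,z)-u_j\|\le1/10 .
\]
Then the gradient of $\Gamma(t,z,s;r(z))-\Theta(t,z)$ has norm at least $1/4$ wherever $\varphi_T\le1$.
\end{itemize}
\end{lemma}
\begin{proof}See Section~\ref{pf:land}.\end{proof}

\subsection{Information Analysis}
A \emph{family} of instances is specified by a scale $\ell\in[\delta,1]$, a length $T\le3/(\delta\ell)$, a dimension $k\le n/2$, a set of $H\ge1$ hard links, and a centered Gaussian array $Z$. We take $k'=\lfloor n/(3T)\rfloor$. The passwords are uniform on the unit sphere, independent of each other and of $Z$. We write $x=\ell\,(t,z,s)$, ignore the unused coordinates, and set
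\begin{equation}\label{Fhard}
F=8\delta\ell\,\big[\Gamma(t,z,s;r)-\Theta\big],\qquad r_j=\ip{w_j}{\pi(x,y)}.
\end{equation}
The \emph{keys} $w_j$ are functions of $Z$, and $\pi$ is a known map with $\|\pi\|\le4R$. Every value of $\Theta$ or $G$ is a known affine function of $Z$. Apart from $\Gamma$, a query is therefore one linear measurement of $Z$.

We run the algorithm against a referee. The referee records all measurements and maintains a current link $j$, initially $1$. Let $\hat w_j$ be the conditional mean of $w_j$ given the record. Before each query and before the output, the referee repeats the following as long as possible:
\begin{quote}
If $j$ is easy or $\|\hat w_j\|>\tau:=1/(8R)$, \emph{release} link $j$. That is, record $v_j$; if $j$ is hard, make further linear measurements that determine $w_j$; then increase $j$.
\end{quote}
The game ends if all links are released. To answer a query, the referee makes the corresponding measurement and evaluates $\Gamma$ as if $\varphi_i=o_i=0$ for all $i\ge j$. This uses only recorded quantities. Put $\gamma=\tau^2/8$.

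\begin{lemma}\label{lem:game}
Assume \eqref{dim}. Suppose that a family has the following properties for every algorithm with budgets $(N_F,N_G)$.
\begin{itemize}
\item[(i)] On an event $\cG$ of probability at least $7/8$, the oracle values are those of an instance that satisfies Assumption~\ref{as} and, after substituting $y^*(x)$ into $f$, the hypotheses of Lemma~\ref{lem:land}(b).
\item[(ii)] At each query, the current link satisfies $\PP(\cG,\ \ip{w_j-\hat w_j}\pi>1/2)\le2e^{-cn}$.
\item[(iii)] Each hard link has a nondecreasing \emph{cost}, initially $0$ and determined by which measurements have been made. At every stopping time up to its release, $\EE\|\hat w_j\|^2\le\EE\,\mathrm{cost}_j$.
\item[(iv)] The costs of the hard links, each taken just before its release, sum to at most $\gamma H/2$.
\end{itemize}
Then $(N_F,N_G)$ is not sufficient.
\end{lemma}
\begin{proof}See Section~\ref{pf:game}.\end{proof}

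The next lemma supplies (ii) and (iii). Part (b) is the source of the trade-off. It says that predicting $B^\top\beta$ requires measuring a constant fraction of one of the two factors.

\begin{lemma}\label{lem:post}
Properties (ii) and (iii) hold in each of the following cases.
\begin{itemize}
\item[(a)] The keys are the columns of $w\in\R^{D\times T}$, where $D\ge n/3$. The array $Z$ consists of $w$ and matrices $\xi^{(1)},\xi^{(2)},\dots$ of the same size, all with independent $\mathcal N(0,1/D)$ entries. A query measures one matrix $w+\nu\xi^{(i)}$, with $\nu>0$ fixed, and a release measures the entries of $w_j$. In this case the costs sum to at most $N'/(\nu^2D)$ after $N'$ such queries.
\item[(b)] The array $Z$ consists of independent standard Gaussian blocks, and every measurement involves one block. Each key has the form $B^\top\beta/\sqrt{kM}$ for blocks $B\in\R^{M\times k}$ and $\beta\in\R^M$, where $k\ge n/3$. On $\cG$ we have $\|B\|,\|\beta\|\le3\sqrt M$. The cost of this key is
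\[
\frac{\#B}{kM}+\frac{\#\beta}{M},
\]
where $\#$ counts the measurements of a block.
\end{itemize}
\end{lemma}
\begin{proof}See Section~\ref{pf:post}.\end{proof}

\subsection{Complexity Analysis}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1]$ such that every sufficient pair satisfying \eqref{dim} obeys the following bounds.
\begin{itemize}
\item[(a)] For noisy evaluations, $N_F\ge cn\epsilon^{-3/2}$, even if $g$ is known.
\item[(b)] For exact evaluations, $N_F\ge cn/\epsilon$ and $N_G\ge cm/\epsilon$.
\item[(c)] For exact evaluations and every $a\in(0,1]$, with $M_a$ as in \eqref{Ma},
\[
N_F\ge c\,\frac{a\sqrt{nM_a}}{\epsilon}\qquad\text{or}\qquad N_G\ge c\,\frac{nM_a}{a\sqrt\epsilon}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
In each family below, $\|w_j\|\le2$ on $\cG$, and the first two derivatives of $\pi$ are $\cO(1/\ell)$ and $\cO(1/\ell^2)$. By Lemma~\ref{lem:land}(a), the term $8\delta\ell\Gamma$ then has gradient $\cO(\delta\sqrt T)=\cO(1)$ and Hessian $\cO(\delta/\ell)=\cO(1)$. It contributes $\cO(\delta\ell T)=\cO(1)$ to the initial gap. So only $\Theta$ and $g$ need checking in (i). The bound $\PP(\cG)\ge7/8$ always follows from \eqref{dim}, \eqref{gauss} and a union bound. We let $\kappa>0$ be a small absolute constant.

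\emph{Part (a) and the first bound in (b).} Take $g=\frac12\|y\|^2$, $k=D=\lfloor n/2\rfloor$ and $T=\lceil1/(\delta\ell)\rceil$, with all links hard. In the notation of Lemma~\ref{lem:post}(a), set
\[
\pi=\rho(z),\qquad\Theta=\sum_j\omega(t-j)\ip{w_j+\nu\xi_j}{\rho(z)} .
\]
For exact evaluations we take $\ell=\delta$ and $\nu=1/20$, and a single matrix $\xi$ is part of the instance. For noisy evaluations we take $\ell=1$ and $\nu=1/\delta$, and each sample has its own $\xi$. The actual noisy instance replaces columns of $\xi$ of norm greater than $2$ by zero. This keeps their mean zero and gives every sample bounded first and second derivatives.

At most $N$ samples are used. Let $\cG$ be the event that all columns of $w$ and of the first $N$ matrices $\xi$ have norm in $[1/2,2]$. Then (i) holds with $u_j=w_j$. By Lemma~\ref{lem:post}(a), property (iv) holds if $N_F\le\gamma\nu^2kT/2$. Lemma~\ref{lem:game} gives both bounds. The bound for exact values is also proved in \cite{XY26}.

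\emph{The second bound in (b).} Take $\ell=\delta$, $k=T=\lceil1/\epsilon\rceil$, $D=m$ and $\nu=1$, with all links hard. Put $Y=w+\xi$, let $\mathbf e_j$ be the coordinate vectors of $\R^T$, and set
\[
g=\tfrac12\|y\|^2-\kappa\ip{\rho(y)}{Y\rho(\ell z)},\qquad \pi=2\rho\Big(\frac y{2\kappa\ell}\Big),\qquad\Theta=\sum_j\omega(t-j)\ip{\mathbf e_j}{\rho(z)} .
\]
Let $\cG$ be the event that the Gram matrix of the $2T$ columns of $w$ and $\xi$ is within $1/20$ of the identity. On $\cG$ we have $\|Y\|\le2$, the function $g$ satisfies Assumption~\ref{as}, and $y^*=\kappa Y\rho(\ell z)$. After this substitution $\nabla_zr_j$ is bounded. For $\|z\|\le R$ we get $r_j=\ip{u_j}z$, where $u_j=Y^\top w_j$ satisfies $\|u_j-\mathbf e_j\|\le1/10$. This proves (i). Only queries to $g$ make measurements, so (iv) holds if $N_G\le\gamma mT/2$.

\emph{Part (c): parameters.} At the price of a constant factor, assume that $a$ is a power of two. Let $C_2$ be a large absolute constant. If $a\sqrt{nM_a}\le C_2n$, the claim follows from (b). Otherwise put
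\[
k=\lfloor n/2\rfloor,\qquad M=\min\{m,\lfloor a^2k/\epsilon\rfloor\},\qquad\theta=\sqrt{k/M}.
\]
Then $M\ge M_a/6$, $\theta\le2a/C_2$ and $\delta/(a\theta)\le1$. Let $b$ be the power of two in $[\delta/(a\theta),\,2\delta/(a\theta))$. Both $a$ and $b$ lie in $[\delta,1]$. Set
\[
\ell=\min\{a,b\},\qquad\Lambda=\max\{a,b\}/\ell,\qquad I_0=\lceil1/(\delta\Lambda\ell)\rceil,\qquad T=(I_0+1)\Lambda\le3/(\delta\ell).
\]
Link $j$ is hard if $|j-i\Lambda|\le\Lambda/12$ for some $i\in\{1,\dots,I_0\}$, and we call this index $i(j)$. Each such $i$ has between $\Lambda/12$ and $\Lambda$ hard links, so $H\ge1/(12\delta\ell)$.

\emph{Part (c): the instance.} For $i\le T$, let $B_i\in\R^{M\times k}$ and $\beta_i\in\R^M$ be independent standard Gaussian blocks, padded with zeros to $m$ rows. Take $\pi=\rho(z)$ and
\begin{align*}
g&=\tfrac12\|y\|^2-\frac{\kappa a^3}{\sqrt M}\sum_i\omega\Big(\frac{\ell t}a-i\Big)\Big\langle\rho\Big(\frac ya\Big),B_i\,\rho\Big(\frac{\ell z}a\Big)\Big\rangle,\\
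\Theta&=\frac b{\kappa a\theta\ell\sqrt M}\sum_{i'}\omega\Big(\frac{\ell t}b-i'\Big)\Big\langle\beta_{i'},\rho\Big(\frac yb\Big)\Big\rangle .
\end{align*}
At most one term of each sum is nonzero, so a query measures at most one block. Put $u_{ii'}=B_i^\top\beta_{i'}/\sqrt{kM}$. The key of a hard link is $w_j=u_{j,i(j)}$ if $a<b$, and $w_j=u_{i(j),j}$ otherwise. We call its block with index $j$ \emph{private} and the other block \emph{shared}. Let $\cG$ be the event that $\|B_i\|,\|\beta_i\|\le3\sqrt M$ and $1/2\le\|u_{ii'}\|\le2$ for all $i,i'$.

On $\cG$, the second term of $g$ equals $\kappa a^3$ times a function of $(x,y)/a$ with bounded derivatives up to order three. Since $\delta/(a\theta)\le b$, the term $8\delta\ell\Theta$ equals $\cO(b^2)$ times a bounded function of $(x,y)/b$ with bounded derivatives. Thus both have the required smoothness, and $g$ is $\frac12$-strongly convex in $y$. If $i$ and $i'$ are the active indices, then
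\[
y^*=\frac{\kappa a^2}{\sqrt M}\,\omega\Big(\frac{\ell t}a-i\Big)B_i\,\rho\Big(\frac{\ell z}a\Big),
\]
because this point has norm less than $Ra$ and hence solves $\nabla_yg=0$. In particular $y^*(0)=0$, and Assumption~\ref{as} holds. Using $\theta M=\sqrt{kM}$, we obtain
\[
\Theta(x,y^*)=\omega\Big(\frac{\ell t}a-i\Big)\,\omega\Big(\frac{\ell t}b-i'\Big)\,\chi\Big(\frac{\|y^*\|}b\Big)\,\chi\Big(\frac{\ell\|z\|}a\Big)\ip{u_{ii'}}z .
\]
Along a ray in $z$, this is a constant of size at most $2$ times a composition of two maps of the form $\varrho\mapsto\varrho\chi(\lambda\varrho)$ with $\lambda\ge0$. Their derivatives are bounded independently of $\lambda$, so the radial derivative of $\Theta$ is bounded.

If $\|z\|\le R$, then $\|y^*\|\le3\kappa a\ell R<Rb$. Both factors $\chi$ then equal one, and $\partial_t\Theta$ is bounded. If in addition $j$ is hard and $|t-j|\le1/4$, then $|t/\Lambda-i(j)|\le1/3$, so $\Theta=\ip{w_j}z$. This proves (i) with $u_j=w_j$.

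\emph{Part (c): the costs.} To release a hard link, the referee measures all entries of its private block. The key is then linear in the shared block, and $k$ more measurements determine it. Lemma~\ref{lem:post}(b) gives (ii) and (iii).

Earlier releases do not touch the private block of a link, and they make at most $k\Lambda$ measurements of its shared block. If the shared block is a matrix, this adds at most $\Lambda/M\le1/(\delta k)$ to the cost. If it is a vector, then $\Lambda\le1/a$, and this adds at most $\Lambda\theta^2\le4/C_2^2$. Both amounts are at most $\gamma/4$.

Each matrix belongs to at most $a/\ell$ hard links, and each vector to at most $b/\ell$. The algorithm's own queries therefore contribute a total cost of at most
\[
\frac a\ell\cdot\frac{N_G}{kM}+\frac b\ell\cdot\frac{N_F}M\ \le\ 12H\Big(\frac{a\delta N_G}{kM}+\frac{2\epsilon N_F}{a\sqrt{kM}}\Big).
\]
If both inequalities in (c) fail and $c$ is small, this is at most $\gamma H/4$. Then (iv) holds, and Lemma~\ref{lem:game} completes the proof.
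\end{proof}

We now combine the upper and lower bounds. The first consequence loses no logarithmic factor in $N_F$.

\begin{corollary}\label{cor1}
Let evaluations be exact, let $\epsilon$ be below a small absolute constant, and let $n\ge C\epsilon^{-1}\log n$ and $n\le m\le n^2/\log n$. Fix $N_G=C_1m\epsilon^{-1}\log(m/\epsilon)$, the budget required by Theorem~\ref{thm:exact} for $a=1$. Then the least sufficient $N_F$ is
\[
\Theta\big(\min\{\sqrt{nm}/\epsilon,\ n/\epsilon^{3/2}\}\big).
\]
\end{corollary}
\begin{proof}
The displayed quantity is $\sqrt{nM_1}/\epsilon$, and Theorem~\ref{thm:exact} gives the upper bound. For smaller $N_F$, condition \eqref{dim} holds. Since $\log(m/\epsilon)\le3\log n$, we have $N_G\le3C_1\min\{nm,n^2/\epsilon\}=3C_1nM_1$. For small $\epsilon$ this excludes the second alternative of Theorem~\ref{thm:lower}(c) with $a=1$.
\end{proof}

\begin{corollary}\label{cor2}
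Let evaluations be exact, $n\ge C\epsilon^{-1}\log n$ and $n\le m\le n/\sqrt\epsilon$. Define
\[
\mathcal N(N_G)=\frac n\epsilon+\frac{\sqrt{nm}}\epsilon\min\Big\{1,\frac{nm}{\sqrt\epsilon\,N_G}\Big\}.
\]
Every sufficient pair with $N_F,N_G\le n^{10}$ satisfies $N_G=\Omega(m/\epsilon)$ and $N_F=\Omega(\mathcal N(N_G))$. Conversely, for every $N_G\ge m/\epsilon$, the pair $\big(C\mathcal N(N_G)\log n,\ CN_G\log n\big)$ is sufficient.
\end{corollary}
\begin{proof}
Put $a_0=\min\{1,nm/(\sqrt\epsilon N_G)\}$. Note that $M_a=m$ whenever $a\ge\sqrt{n/m}$. Sufficiency follows from Theorem~\ref{thm:exact} with $a=\max\{a_0,\sqrt{n/m}\}$.

For necessity, Theorem~\ref{thm:lower}(b) gives the bounds $m/\epsilon$ and $n/\epsilon$. Let $a=ca_0/2$, with $c$ from that theorem. If $a<\sqrt{n/m}$, then $\mathcal N(N_G)=\cO(n/\epsilon)$ and we are done. Otherwise the second alternative in Theorem~\ref{thm:lower}(c) would give $N_G\ge2N_G$. So the first alternative holds.
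\end{proof}

The bound $n^{10}$ can be replaced by any fixed polynomial. As an example, take $m=n/\sqrt\epsilon$ and ignore logarithms. Reverse mode uses $(n\epsilon^{-3/2},\,n\epsilon^{-3/2})$ and forward mode uses $(n\epsilon^{-1},\,n^2\epsilon^{-3/2})$. The two ends of the optimal frontier are $(n\epsilon^{-5/4},\,n\epsilon^{-3/2})$ and $(n\epsilon^{-1},\,n^2\epsilon^{-5/4})$.

\section{Conclusion}
We have counted the queries to the two levels of a zeroth-order BLP separately. With noisy values, the upper level can be queried as rarely as in a problem with $n$ variables, while the lower-level cost stays linear in $m$. With exact values, the budgets compete. In high dimension, a lower-level cost linear in $m$ forces the upper-level cost $\min\{\sqrt{nm}/\epsilon,n/\epsilon^{3/2}\}$ over the range of Corollary~\ref{cor1}, and Corollary~\ref{cor2} gives the whole frontier for $m\le n/\sqrt\epsilon$. For larger $m$, the lower-level thresholds in Theorems~\ref{thm:exact} and~\ref{thm:lower} differ by the factor $m/M_a$, and we leave this gap open. We have not studied the frontier for $n\ll1/\epsilon$ or the dependence on $L$.

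\section*{Appendix (Supplement)}
\appendix

\section{General Auxiliary Results}
We use the following standard consequences of Assumption~\ref{as}; see \cite{GW18}. The maps $P$ and $\Phi$ are bounded and Lipschitz. The maps $y^*$ and $\nabla\psi$ are Lipschitz. The function $g^*(x)=g(x,y^*(x))$ has the Lipschitz gradient $\nabla_xg(x,y^*(x))$. Finally, $\|y-y^*(x)\|\le L\|\nabla_yg(x,y)\|$.

We also use two standard concentration bounds; see, e.g., \cite{V18}. If $X$ is a $D\times k$ standard Gaussian matrix with $k\le D$, then with probability at least $1-2e^{-t^2/2}$,
\begin{equation}\label{gauss}
\text{all singular values of $X$ lie within $\sqrt k+t$ of $\sqrt D$.}
\end{equation}
If $v$ is uniform on the unit sphere of $\R^{k'}$ and $u$ is fixed, then
\begin{equation}\label{cap}
\PP(\ip vu>1)\le\exp\big(-k'/(2\|u\|^2)\big).
\end{equation}

Lastly, suppose that a standard Gaussian vector is observed through adaptively chosen linear measurements. Conditionally on the record, its projection on the span of the measurements is known, and its orthogonal component is standard Gaussian on the complement. This follows by induction from rotation invariance, and it remains true at bounded stopping times.

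\section{Section \ref{sec:intro} Auxiliary Results}
\subsection{Proof of Lemma \ref{lem:outer}}\label{pf:outer}
The function $V(x,y)=\psi(x)+g(x,y)-g^*(x)$ has a Lipschitz gradient. It satisfies $V\ge\inf\psi$, $V(p_0)-\inf\psi\le C$ and $\nabla_yV=\nabla_yg$. For some $C_1\ge1$,
\[
\|\nabla_xV(p)-\Phi(p)\|+\|\nabla\psi(x)-\Phi(p)\|\le C_1\|\nabla_yg(p)\| .
\]
Put $s_k=\|D_k\|+\|W_k\|$. Then $\|\nabla_xV(p_k)-D_k\|\le C_1\|W_k\|+Ce_k$ and $\|\nabla\psi(x_k)\|\le C(s_k+e_k)$. With $\alpha=1/(2C_1)$, the first rule in \eqref{step} gives
\begin{align*}
V(p_{k+1})&\le V(p_k)-\alpha\delta\|D_k\|+\alpha\delta C_1\|W_k\|-\delta\|W_k\|+C\delta e_k+C\delta^2\\
&\le V(p_k)-\alpha\delta s_k+C\delta e_k+C\delta^2 .
\end{align*}
The second rule can only make $V(p_{k+1})$ smaller. Summing over $k<K$ shows that the mean of the $s_k$ is at most $C(\delta+K^{-1}\sum_ke_k)$. Every index eligible for output has $s_k$ at most twice this mean. The average of $\|\nabla\psi(x_k)\|^2$ over these indices is therefore at most $C(\delta^2+K^{-1}\sum_ke_k^2)$. Taking expectations proves the lemma.\qed

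\subsection{Proof of Proposition \ref{prop:sketch}}\label{pf:sketch}
For a uniform sign vector $v$ we have $\EE vv^\top=I$ and
\[
\ip wv\ip vu-\ip wu=\sum_{i<j}(w_iu_j+w_ju_i)v_iv_j .
\]
The second moment of this variable is $\sum_{i<j}(w_iu_j+w_ju_i)^2\le2\|w\|^2\|u\|^2$. Summing over the columns of $Q$ gives
\[
\EE\|Q^\top(S_n-I)u\|^2\le2\|Q\|_F^2\|u\|^2/n\le2\|Q\|^2\|u\|^2,
\]
which proves (a). The same variable is a centered product of two sub-Gaussian variables. It is thus sub-exponential with norm at most $C\|w\|\|u\|$ \cite[Section 2.7]{V18}. Multiplying the moment generating functions of $r$ independent copies proves (b).\qed

\section{Sections \ref{sec:noisy} and \ref{sec:exact} Auxiliary Results}
\subsection{Proof of Lemma \ref{lem:psi}}\label{pf:psi}
We have $\|I-L^{-1}\nabla^2_{yy}G\|\le1-L^{-2}$. By induction, $\|H_i(p)\|\le L$ and
\[
\|H_i(p)-H_i(p')\|\le(1-L^{-2})\|H_{i-1}(p)-H_{i-1}(p')\|+\|p-p'\|\le L^2\|p-p'\| .
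\]
Hence $\hat P$ is bounded and Lipschitz for every seed. By independence,
\[
\EE H_J=(\nabla^2_{yy}g)^{-1}\big[I-(I-L^{-1}\nabla^2_{yy}g)^J\big],
\]
which is within $L\delta$ of $(\nabla^2_{yy}g)^{-1}$. The first component of $\Psi$ has mean $(\EE\hat P)^\top\nabla f$, so the bias is $\cO(\delta)$.

Now condition on everything except $S_n$. Proposition~\ref{prop:sketch}(a) bounds the second moment of the first component by $C$. The increment of that component is
\[
(\hat P(p)-\hat P(p'))^\top S_n\nabla F(p,\xi)+\hat P(p')^\top S_n\big(\nabla F(p,\xi)-\nabla F(p',\xi)\big),
\]
and the same proposition bounds the second moment of each term by $C\|p-p'\|^2$. The claims for the second component are part of Assumption~\ref{as}.\qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{pf:chain}
By Markov's inequality, $\PP(\ip we>t\delta/a)\le\exp((C-ct)\bar n)$ for every unit vector $w$. Let $\mathcal Q$ be a fixed set of at most $\exp(\vartheta\bar n)$ matrices in $\R^{d\times n}$, each of norm at most $\varrho$. The unit sphere of $\R^n$ has a $\frac12$-net of size at most $5^n$. A union bound over this net and $\mathcal Q$ gives
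\[
\PP\Big(\max_{Q\in\mathcal Q}\|Q^\top e\|>2\varrho t\delta/a\Big)\le\exp\big((\vartheta+C-ct)\bar n\big).
\]
Integrating the tail, we obtain
\begin{equation}\label{maxi}
\Big(\EE\max_{Q\in\mathcal Q}\|Q^\top e\|^2\Big)^{1/2}\le C(1+\vartheta)\varrho\delta/a .
\end{equation}
The choice $\mathcal Q=\{P_*(x^\circ)\}$ proves the first claim.

For $i\ge0$, take a $2^{-i}a$-net of $\mathcal B$ with at most $(5\cdot2^i/a)^n\le\exp((i+2)\bar n)$ points. Let $x_{[i]}$ be a point of this net nearest to $x$. By continuity,
\[
P_*(x)=P_*(x_{[0]})+\sum_{i\ge0}\big(P_*(x_{[i+1]})-P_*(x_{[i]})\big).
\]
The $i$-th difference has norm at most $C2^{-i}a$ and ranges over at most $\exp((2i+5)\bar n)$ matrices. If $\|x-x'\|\le a$, then $P_*(x_{[0]})-P_*(x'_{[0]})$ has norm at most $Ca$ and ranges over at most $\exp(4\bar n)$ matrices. By \eqref{maxi} and Minkowski's inequality, the square root of the expected supremum is at most $C\delta\sum_{i\ge0}(i+1)2^{-i}=\cO(\delta)$.\qed

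\section{Section \ref{sec:lower} Auxiliary Results}
\subsection{Proof of Lemma \ref{lem:land}}\label{pf:land}
\paragraph{Part (a)} We have $|\varphi_j|\le2R$. The difference $A(t-j-1)-A(t-j)$ is bounded by $1$, and its derivative vanishes outside $[j-1/4,j+5/4]$. Every summand of \eqref{Gamma} has bounded first and second derivatives and is bounded below. Near any point, only $\cO(1)$ summands vary with $(t,z,r)$, and at most one factor $\omega(t-j)$ is nonzero. The remaining summands couple only adjacent blocks $s_j$. Their gradient has bounded blocks, and their Hessian is block tridiagonal with bounded blocks. At the origin the only positive term is $K_1A(-1)$. This gives all the claims.

\paragraph{Part (b)} We first note that for every vector $u$ and every $K'\ge0$,
\begin{equation}\label{angle}
\ip uz\le R\|u\|/4\quad\Longrightarrow\quad\|K'\nabla U(z)-u\|\ge\tfrac{\sqrt3}2\|u\| .
\end{equation}
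Indeed, $\nabla U(z)=0$ if $\|z\|\le R/2$. Otherwise $\nabla U(z)$ is a nonnegative multiple of $z$, and the angle between $z$ and $u$ is at least $60^\circ$.

For $\|z\|\le R$, the $t$-derivatives of $\Theta$ and of the second line of \eqref{Gamma} are bounded by a constant that does not involve $K_1,K_2,K_3$. Choose $K_1$ to exceed their combined bound by $1$, and put $K_2=K_1\sup h'+1$.

Let $\lambda_j=-\partial\Gamma/\partial\varphi_j$. The factors $\sigma_i$ and $\varphi_i+2R$ are nonnegative and nondecreasing in $\varphi_i$. Also $h'(\varphi_j-2)$ vanishes unless $\varphi_j\ge2$. Therefore
\begin{equation}\label{lam}
\lambda_j\ge\sigma_{j-1}o_j+\sigma_{j+1}+K_2h(\varphi_j-1)-K_1h'(\varphi_j-2)\ge\sigma_{j-1}o_j+\sigma_{j+1}+\mathbf 1_{\{\varphi_j\ge2\}} .
\end{equation}
Moreover $\lambda_j\le CK_2$. The function $U$ has radial slope $1$ outside the ball of radius $R$. So for $K_3$ large, the radial derivative of $\Gamma-\Theta$ in $z$, or in any $s_j$, is at least $1$ whenever that block has norm at least $R$.

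Suppose now that $\varphi_T\le1$ and the gradient has norm less than $1/4$. Then $z$ and all $s_j$ have norm less than $R$, and the gradient in $s_j$ is $K_3\nabla U(s_j)-\lambda_jv_j$. By \eqref{angle}, $\lambda_j\ge1$ implies $\varphi_j>8$. In view of \eqref{lam}, each $\varphi_j$ is either below $2$ or above $8$, and $\varphi_{j+1}>8$ implies $\varphi_j>8$. Hence there is $j\le T$ such that $\varphi_i>8$ for $i<j$ and $\varphi_i<2$ for $i\ge j$. For this link $\sigma_{j-1}=1$ and $\lambda_j<1$, so $o_j<1$. In particular $j$ is hard.

At this value of $s$, the first line of \eqref{Gamma} telescopes to $K_1A(t-j)$. The choice of $K_1$ forces $|t-j|<1/4$. The gradient in $z$ is then within $1/10$ of $K_3\nabla U(z)-\lambda u_j$, where
\[
\lambda=1+(\varphi_j+2R)\,h'(r_j-1)\ge1 .
\]
Since $\sqrt3/4-1/10>1/4$, implication \eqref{angle} gives $r_j=\ip{u_j}z>R\|u_j\|/4\ge4$. Thus $o_j=1$, a contradiction.\qed

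\subsection{Proof of Lemma \ref{lem:game}}\label{pf:game}
Let $j$ be the current link. Call a query \emph{lucky} if $\varphi_i>1$ for some $i\ge j$, or if $r_j>1$. Call the output lucky if $\varphi_T>1$. At a query that is not lucky, we have $o_j=0$ and $\sigma_i=0$ for all $i\ge j$. Inspection of \eqref{Gamma} shows that the referee's answer is then the true value. So the game agrees with the real run until the first lucky query or the end of the game.

Unreleased passwords are independent of the record. By \eqref{cap}, each query or output has some unreleased $\varphi_i>1$ with probability at most $T\exp(-k'/(8R^2))$. The current link satisfies $|\ip{\hat w_j}\pi|\le4R\tau=1/2$, so (ii) controls the event $r_j>1$. Since $k'\ge n\epsilon/9-1$, condition \eqref{dim} gives
\[
\PP(\cG,\ \text{some query or the output is lucky})\le(N+1)\big(Te^{-k'/(8R^2)}+2e^{-cn}\big)\le1/8 .
\]

Call a hard link \emph{cheap} if it is released with cost at most $\gamma$. Fix a hard link $j$. Stop just before its release, just before the first measurement that would raise its cost above $\gamma$, or at the end of the game, whichever comes first. This is a stopping time, because each measurement is chosen before its outcome is seen. By (iii), $\EE\|\hat w_j\|^2\le\gamma$ at that time. If $j$ is cheap, then $\|\hat w_j\|>\tau$ at that time. Hence
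\[
\PP(j\text{ is cheap})\le\gamma/\tau^2=1/8 .
\]
If all links are released, then (iv) implies that at least $H/2$ hard links are cheap. By Markov's inequality this has probability at most $1/4$.

With probability at least $1/2$, therefore, $\cG$ holds, some link is never released, and nothing is lucky. On this event the real output has $\varphi_T\le1$. Lemma~\ref{lem:land}(b) and \eqref{Fhard} then give $\|\nabla\psi(\bar x)\|\ge2\delta$. So $\EE[\mathbf 1_\cG\|\nabla\psi(\bar x)\|^2]\ge2\epsilon$, and the algorithm fails on some instance satisfying Assumption~\ref{as}.\qed

\subsection{Proof of Lemma \ref{lem:post}}\label{pf:post}
\paragraph{Part (a)} A query observes $\ip Q{w+\nu\xi^{(i)}}$ for some $Q\in\R^{D\times T}$. By Gram--Schmidt, after discarding redundant queries, we may assume that the matrices $Q$ used with the same $i$ are orthonormal. Each observation is then $\ip Qw$ plus fresh $\mathcal N(0,\nu^2/D)$ noise. Let $Q_j$ be the $j$-th column of $Q$, and define
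\[
\mathrm{cost}_j=\frac1{\nu^2D}\sum_Q\|Q_j\|^2 .
\]
These costs sum to at most $N'/(\nu^2D)$.

Given the record, the unreleased columns of $w$ are jointly Gaussian, with precision matrix at least $DI$. Thus $\ip{w_j-\hat w_j}\pi$ is centered Gaussian with variance at most $16R^2/D$, which gives (ii).

The $j$-th diagonal block of the precision matrix is $D(I+\nu^{-2}\sum_QQ_jQ_j^\top)$. The conditional covariance of $w_j$ dominates the inverse of this block, and hence dominates $D^{-1}(I-\nu^{-2}\sum_QQ_jQ_j^\top)$. Its trace is therefore at least $1-\mathrm{cost}_j$. Since $\EE\|w_j\|^2=1$, property (iii) follows.

\paragraph{Part (b)} Each measurement involves one block, so the blocks remain independent given the record $\mathcal F$. Write $B=\hat B+B'$ and $\beta=\hat\beta+\beta'$, where hats denote conditional means. The conditional covariances of $B'$ and $\beta'$ are orthogonal projectors $\Pi_B$ and $\Pi_\beta$, of corank at most $\#B$ and $\#\beta$. Moreover $\hat w_j=\hat B^\top\hat\beta/\sqrt{kM}$.

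The four terms in the expansion of $B^\top\beta$ are conditionally orthogonal. Hence
\begin{align*}
\EE\big[\|B^\top\beta\|^2\mid\mathcal F\big]-\|\hat B^\top\hat\beta\|^2&\ge\EE\big[\|B'^\top\beta'\|^2\mid\mathcal F\big]\\
&=\tr\big(\Pi_B(I_k\otimes\Pi_\beta)\big)\ \ge\ kM-\#B-k\,\#\beta .
\end{align*}
The last step uses $\tr((I-\Pi)(I-\Pi'))\ge0$ for orthogonal projectors $\Pi$ and $\Pi'$. Taking expectations and using $\EE\|B^\top\beta\|^2=kM$ proves (iii).

For (ii), write
\[
\sqrt{kM}\,\ip{w_j-\hat w_j}\pi=\ip{B\pi}{\beta'}+\ip{B'\pi}{\hat\beta}.
\]
Given $\mathcal F$ and $B$, the first term is centered Gaussian with variance at most $\|B\|^2\|\pi\|^2$. Given $\mathcal F$, the second is centered Gaussian with variance at most $\|\hat\beta\|^2\|\pi\|^2$. Since $\hat\beta$ is an orthogonal projection of $\beta$, the event $\cG$ implies that both variances are at most $CM$. For each term, the probability that $\cG$ holds and the term exceeds $\sqrt{kM}/4$ is thus at most $e^{-ck}$. This proves (ii).\qed

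\end{document}
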